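# Expanded Graphs for Universal Shortest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract** The universal shortest path problem (Univ-SPP) minimizes a weighted sum of the sorted edge costs of a path. In a layered graph with monotone costs it is a classical sum shortest path problem. We ask how large such a graph must be if it is to replace a given simple digraph with $n$ nodes and non-negative costs, for all weight vectors at once.

For acyclic digraphs and non-negative weights, the worst-case size is $\rho^n$ up to a polynomial factor, where $\rho=1.7548\ldots$ is the real root of $x(x-1)^2=1$. For general digraphs and non-negative weights, $2^{n-2}$ paths always suffice to contain an optimum for every weight vector, and this number is best possible. For general digraphs and weights of arbitrary sign, the worst-case size is $n^{n/2+o(n)}$. In these three settings Univ-SPP can be solved in time $O^*(\rho^n)$, $O^*(2^n)$ and $2^{O(n)}$, respectively.

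## 1 Introduction

Sum, bottleneck, $k$-sum and $k$-max path problems all evaluate a path by sorting its edge costs and multiplying the $i^{th}$-largest by a weight $\lambda_i$. Turner and Hamacher [12] introduced this common model as Univ-SPP and showed that it is NP-hard. They also showed that it becomes a sum-SPP in layered graphs with monotone costs. Their *expanded graph* carries this result to other digraphs, provided that the costs are already monotone along walks [12, Theorems 5 and 6]. As an obstacle to more general methods, they gave a digraph with $2^{n/3}$ incomparable sorted cost vectors [12, Example 4].

Later work restricts the weights or the costs. Turner [11] gives polynomial algorithms for several special weight vectors. For non-increasing, non-negative weights there is an approximation scheme (Chen et al. [2]). With $K$ distinct costs there are $O(n^K)$ sorted cost vectors (Schäfer et al. [9]), and a theorem of Ensor and Lillo [3] on coloured paths implies that at most $K^{n-1}$ of them are non-dominated. For unrestricted $K$, neither bound improves on the total number of paths, which can be of order $(n-2)!$. We know of no earlier single-exponential algorithm for general weights.

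In this paper we ask what it costs to drop the monotonicity assumption from the expanded graph approach: *how large is the smallest layered graph with monotone costs that has the same optimal value as a given digraph for every weight vector?* We call such graphs expansions. Table 1 lists the results, where $O^*$ hides polynomial factors.

**Table 1** Simple digraphs with $n$ nodes and non-negative costs

| Digraph | Weights | Smallest expansion, worst case | Time for Univ-SPP |
|---|---|---|---|
| acyclic | non-negative | $\Omega(\rho^n)$ and $O(n^3\rho^n)$ | $O^*(\rho^n)$ |
| general | non-negative | $\Omega(\rho^n)$ and $O(n2^n)$ | $O^*(2^n)$ |
| general | real | $n^{n/2+o(n)}$ | $2^{O(n)}$ |

Section 2 defines expansions. Sections 3 and 4 treat non-negative weights, and Section 5 treats arbitrary weights. Section 6 proves an estimate on permutations that is needed in Section 5. Open cases are collected in Section 7.

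## 2 Expansions of a Digraph

Throughout, $G=(V,E)$ has $n$ nodes, $m$ edges, no loops or parallel edges, costs $c(e)\ge0$, and at least one $(s,t)$-path. Paths do not repeat nodes, and $\mathscr P_{st}$ is the set of $(s,t)$-paths. We number the edges so that $c(e_1)\ge\dots\ge c(e_m)$, and write $e_j\prec e_i$ if $j>i$. Running times count arithmetic operations.

**Definition 1.** The **sorted cost vector** $c_\ge(P)\in\mathbb R^{n-1}$ of $P\in\mathscr P_{st}$ lists the edge costs of $P$ in non-increasing order, followed by zeros. For $\lambda\in\mathbb R^{n-1}$, **Univ-SPP** is
$$\min_{P\in\mathscr P_{st}}f_\lambda(P):=\lambda^Tc_\ge(P).$$

This is Univ-SPP$(|E|)$ of [12], up to components that vanish for every path.

**Definition 2.** Let $\Lambda$ be $\mathbb R^{n-1}_+$ or $\mathbb R^{n-1}$. An **expansion** of $G$ for $\Lambda$ is a layered graph $G'$ with layers $0,\dots,n-1$, the first consisting of a source and the last of a sink, such that

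a) the costs are non-increasing along every source-sink path of $G'$, and

b) Univ-SPP has the same optimal value in $G$ and $G'$ for every $\lambda\in\Lambda$.

Its **size** is its number of nodes.

Given an expansion, the optimal value for any $\lambda\in\Lambda$ is found by one sum-SPP, after the costs of the edges entering layer $i$ have been multiplied by $\lambda_i$.

Our constructions choose edges of $G$ in the order $e_1,e_2,\dots$. A node of $G'$ is called *final* if the edges chosen on reaching it form an $(s,t)$-path. As in [12], we pad with zeros. The final nodes of layer $i$ are merged into a node $t(i)$, whose only outgoing edge has cost $0$ and leads to $t(i+1)$. The sink is $t(n-1)$, and nodes on no source-sink path are deleted.

Definition 2 does not require the paths of $G'$ to correspond to paths of $G$. The next lemma shows that concavity enforces enough of a correspondence to apply the usual crossing arguments of communication complexity.

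Let $\varphi:\mathbb R_+\to\mathbb R$ be strictly concave, and also strictly increasing if $\Lambda=\mathbb R_+^{n-1}$. For a vector $w$ put $\varphi(w)=\sum_i\varphi(w_i)$. A path $P\in\mathscr P_{st}$ minimizing $\varphi(c_\ge(P))$ is called **tight**, and so is its sorted cost vector.

**Lemma 1.** *Let $G'$ be an expansion of $G$ for $\Lambda$.*

a) *Every tight vector is the cost vector of a source-sink path of $G'$.*

b) *If paths of $G'$ with tight cost vectors $w$ and $w'$ meet in layer $i$, then $(w_1,\dots,w_i,w'_{i+1},\dots,w'_{n-1})$ is tight.*

*Proof.* Let $D$ be the convex hull of the sorted cost vectors of $G$, with $\mathbb R_+^{n-1}$ added if $\Lambda=\mathbb R_+^{n-1}$. By the separation theorem, $D$ is determined by the optimal values for $\lambda\in\Lambda$. Hence $G'$ defines the same set.

Let $\mu$ be the value of $\varphi$ on tight vectors. The assumptions on $\varphi$ give $\varphi\ge\mu$ on $D$, with equality only at tight vectors. A tight vector $w$ is a convex combination of cost vectors of $G'$, plus a non-negative vector if $\Lambda=\mathbb R_+^{n-1}$. These cost vectors lie in $D$, so $\varphi(w)=\mu$ forces each one with a positive coefficient to equal $w$. This proves a).

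For b), exchange the two paths behind their common node. The two new cost vectors lie in $D$, and their $\varphi$-values add up to $2\mu$. Thus both are tight. $\square$

## 3 Non-Negative Weights: General Digraphs

We first determine how far Example 4 of [12] can be pushed.

**Definition 3.** A **shortcut** of a path $P$ is an edge $e=(u,v)\notin P$ such that $u$ precedes $v$ on $P$ and $e\prec e'$ for some edge $e'$ of $P$ between $u$ and $v$. A path without shortcuts is **reduced**.

**Lemma 2.** *For every $P\in\mathscr P_{st}$ there is a reduced $P'\in\mathscr P_{st}$ with $c_\ge(P')\le c_\ge(P)$.*

*Proof.* Taking a shortcut replaces one cost by a cost that is no larger, and at least one other cost by a padding zero. No component of the sorted cost vector increases, and the length of the path decreases. We repeat until no shortcut is left. $\square$

**Theorem 1.** *A reduced $(s,t)$-path is determined by its node set. Consequently:*

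a) *There is a set of at most $2^{n-2}$ paths that contains an optimal path for every $\lambda\ge0$, and $G$ has at most $2^{n-2}$ non-dominated sorted cost vectors.*

b) *$G$ has an expansion for $\mathbb R^{n-1}_+$ of size at most $n2^{n-2}$.*

c) *For $\lambda\ge0$, Univ-SPP is solvable in time $O^*(2^n)$ and polynomial space.*

*Proof.* Let $P$ be reduced and let $u\ne t$ be a node of $P$. Among the edges from $u$ to nodes of $P$ not yet visited, $P$ uses the $\prec$-smallest, since otherwise that edge would be a shortcut. So $P$ is recovered from its node set by the nearest-neighbour rule.

There are $2^{n-2}$ node sets containing $s$ and $t$, and a) follows from Lemma 2. For b), join a source and a sink by internally disjoint paths carrying the sorted cost vectors of the reduced paths. For c), apply the nearest-neighbour rule to each node set and keep the best $(s,t)$-path found. $\square$

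The bound in a) is attained, even for acyclic digraphs and positive, non-increasing weights.

*Example 1.* Let $V=\{0,\dots,n-1\}$, $s=0$ and $t=n-1$, and let $G$ have all edges $(i,j)$ with $i<j$, at cost $2j^2-i$. The costs increase along every path. List the nodes of a path $P$ as $n-1=v_1>v_2>\dots$, and continue the list with zeros after it reaches $s$. The $i^{th}$ component of $c_\ge(P)$ is then $2v_i^2-v_{i+1}$, so
$$f_\lambda(P)=2\lambda_1(n-1)^2+\sum_{i=2}^{n-1}\bigl(2\lambda_iv_i^2-\lambda_{i-1}v_i\bigr).$$
Given a path $P^*$ with nodes $v_i^*$, set $\lambda_1=1$ and $\lambda_i=\lambda_{i-1}/\max\{1,4v_i^*\}$. Over the non-negative integers, the $i^{th}$ summand has the unique minimizer $v_i^*$. Hence each of the $2^{n-2}$ paths is the only optimum for some weight vector.

## 4 Non-Negative Weights: Acyclic Digraphs

Although an acyclic digraph may need all of its $2^{n-2}$ paths, it always has an exponentially smaller expansion. Once the expensive edges of a path have been chosen, it suffices to remember the end nodes of the remaining cheap segments. We count the possible sets of end nodes.

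Let $\psi=1.3247\ldots$ be the real root of $x^3=x+1$. Then $\rho=\psi^2$.

**Definition 4.** Consider an acyclic digraph with a fixed topological order. A **system** is a sequence of paths $Q_1,\dots,Q_k$, $k\ge0$, each with at least one edge, such that for $i<j$ all nodes of $Q_i$ precede all nodes of $Q_j$ and no edge leads from $Q_i$ to $Q_j$. Its **trace** is the set of the $2k$ end nodes.

**Lemma 3.** *For an acyclic digraph with $n$ nodes, a list of at most $\rho^n$ sets that contains all traces can be computed in time $O^*(\rho^n)$.*

*Proof.* For a node set $W$, let $\mathcal F(W)$ be the family of traces of systems inside $W$. For $N\subseteq W$, an *$N$-system* in $W$ is defined like a system, with these changes: $k\ge1$, the path $Q_1$ starts in $N$ and may be a single node, and $Q_2,\dots,Q_k$ avoid $N$. Its trace consists of the last node of $Q_1$ and the end nodes of the other paths. Let $\mathcal A(W,N)$ be the family of these traces. We prove by induction on $q=|W|$ that
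$$|\mathcal F(W)|\le\psi^{2q},\qquad|\mathcal A(W,N)|\le\psi^{2q-1}.\tag{1}$$
The case $q=0$ is clear. Let $\Gamma(v)$ denote the set of out-neighbours of $v$.

Let $x$ be the first node of $W$. A system either avoids $x$ or starts at $x$. In the second case, removing $x$ leaves a $(\Gamma(x)\cap W)$-system in $W-x$. Hence
$$|\mathcal F(W)|\le\psi^{2q-2}+\psi^{2q-3}=\psi^{2q}.$$

Since $\mathcal A(W,\emptyset)$ is empty, let $N=\{v_1,\dots,v_d\}$ with $d\ge1$. Put $W'=W\setminus N$, $q'=q-d$ and $N_i=\Gamma(v_i)\cap W'$. Starting $Q_1$ at its last node in $N$ does not change the trace, so we may assume that $Q_1$ meets $N$ only in its first node $v_i$.

If $Q_1$ is this single node, the other paths form a system in $W'\setminus N_i$. Otherwise, removing $v_i$ leaves an $N_i$-system in $W'$ with the same trace. Thus $v_i$ contributes at most
$$\sigma_i:=|\mathcal F(W'\setminus N_i)|+|\mathcal A(W',N_i)|$$
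traces. By induction, $\sigma_i\le\psi^{2q'}$ if $N_i=\emptyset$, and otherwise
$$\sigma_i\le\bigl(\psi^{-2|N_i|}+\psi^{-1}\bigr)\psi^{2q'}\le\psi^{2q'+1}.\tag{2}$$
Therefore $|\mathcal A(W,N)|\le d\,\psi^{2q-2d+1}$. This proves (1) for $d=1$. It also does so for $d\ge3$, because $\psi^4>3$ implies $d\le\psi^{2d-2}$.

For $d=2$ we need the bound $\psi^{2q-1}=(1+\psi)\psi^{2q'}$. It holds if $N_1$ or $N_2$ is empty. It follows from (2) if both have at least two elements, since $2(\psi^{-4}+\psi^{-1})<2.2<1+\psi$.

So assume $N_1=\{y\}$ and $N_2\ne\emptyset$, and let $x'$ be the first node of $W'$. If we leave out the $N_i$-systems that start at $x'$, the contribution of $v_i$ is at most
$$|\mathcal F(W'\setminus N_i)|+|\mathcal A(W'-x',N_i-x')|\le\psi^{2q'-2}+\psi^{2q'-3}=\psi^{2q'}.\tag{3}$$
If $y\ne x'$, no $N_1$-system starts at $x'$, so (3) applies to $v_1$. If $y=x'$, every $N_2$-system starting at $x'$ is an $N_1$-system whose trace is already counted in $\sigma_1$, so (3) applies to $v_2$. In both cases we use (2) for the other node and obtain (1).

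Each case above builds a list containing the family from lists for smaller node sets, and the same estimates hold for the lengths of these lists. The recursion has depth at most $n$, and every call other than $\mathcal A(W,\emptyset)$ returns a non-empty list. The time bound follows. $\square$

**Theorem 2.**

a) *Every acyclic digraph has an expansion for $\mathbb R^{n-1}_+$ of size $O(n^3\rho^n)$, computable in time $O^*(\rho^n)$. In particular, Univ-SPP with $\lambda\ge0$ is solvable in acyclic digraphs in time $O^*(\rho^n)$.*

b) *For every $n\ge2$ there is an acyclic digraph all of whose expansions for $\mathbb R^{n-1}_+$ have size $\Omega(\rho^n)$.*

*Proof.* a) For $e=(u,v)$ put $\partial e=\mathbf 1_v-\mathbf 1_u\in\mathbb Z^V$. For each $j$, apply Lemma 3 to $G_j=(V,\{e_{j+1},\dots,e_m\})$, using a fixed topological order of $G$. Turn each listed set $a_1<b_1<\dots<a_k<b_k$ into the vector $\sum_i(\mathbf 1_{b_i}-\mathbf 1_{a_i})$, and let $Z_j$ be the set of these vectors.

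The source of $G'$ is $(0,0,\mathbf 1_t-\mathbf 1_s)$. Layer $i\ge1$ consists of the triples $(i,j,z)$ with $z\in Z_j$. For $j'>j$ there is an edge of cost $c(e_{j'})$ from $(i,j,z)$ to $(i+1,j',z-\partial e_{j'})$, provided that the latter node exists. The nodes with $z=0$ are final.

The costs in $G'$ are non-increasing along paths. The edges of $G$ chosen on a source-sink path form a unit flow from $s$ to $t$, which is an $(s,t)$-path because $G$ is acyclic.

Conversely, let $P$ be reduced. The maximal subpaths of $P$ consisting of edges of $G_j$ form a system in $G_j$. Indeed, an edge of $G_j$ from one of them to a later one would bypass an edge of $\{e_1,\dots,e_j\}$ and so be a shortcut. Hence the sum of $\partial e$ over the edges of $P$ in $G_j$ belongs to $Z_j$ for every $j$, and $P$ is represented in $G'$. By Lemma 2, $G'$ is an expansion. It has $O(nm\rho^n)$ nodes, each with at most $m$ outgoing edges.

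b) Take the digraph of Example 1 with the new costs $c(i,j)=(p_j-p_i)^2$, where $p_i=2^ni+2^i$. Call the edges $(i,i+1)$ *short* and the others *long*. All costs are distinct, and every long edge costs more than every short one. For $\varphi(x)=\sqrt x$ all paths are tight.

Let $\mathscr Q$ be the set of $(s,t)$-paths without two consecutive long edges, and let $G'$ be an expansion. For $P\in\mathscr Q$ with $h$ long edges, choose a path of $G'$ with cost vector $c_\ge(P)$ by Lemma 1a), and let $\nu(P)$ be its node in layer $h$.

Suppose $\nu(P)=\nu(P')$. By Lemma 1b), the long edges of $P$ and the short edges of $P'$ form an $(s,t)$-path. The long edges of a path determine its short edges, so $P$ and $P'$ have the same short edges. A path in $\mathscr Q$ bridges each remaining gap by a single edge, whence $P=P'$. So $G'$ has at least $|\mathscr Q|$ nodes.

Mark the intervals $[i,i+1]$ that are spanned by long edges. This shows $|\mathscr Q|=g_{n-1}$, where $g_l$ counts the binary words of length $l$ in which every maximal run of ones has length at least 2. Distinguishing words by their number of trailing ones gives $g_l=g_{l-1}+\sum_{k=0}^{l-3}g_k+1$ for $l\ge2$. Hence
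$$g_l=2g_{l-1}-g_{l-2}+g_{l-3}\qquad(l\ge3).$$
The characteristic roots are $\rho$ and two complex numbers of modulus less than 1. As $g_l\ge1$, we get $g_l=\Theta(\rho^l)$. $\square$

## 5 Arbitrary Weights

With negative weights, shortcuts may be harmful and additional cycles may be profitable. An expansion then has to keep track of how the chosen edges are connected.

Let $X$ and $Y$ be disjoint sets of equal size. We regard bijections $\alpha:X\to Y$ and $\beta:Y\to X$ as sets of directed edges, and call them **compatible** if $\alpha\cup\beta$ is a single cycle.

**Lemma 4.** *Let $|X|=|Y|=N$ be sufficiently large. If $A$ and $B$ are sets of bijections such that every $\alpha\in A$ is compatible with every $\beta\in B$, then $|A|\,|B|\le(N\ln^{23}N)^N$.*

Estimates of this kind go back to Raz and Spieker [8], who showed that $2^{\Omega(N\log\log N)}$ such products $A\times B$ are needed to cover the compatible pairs. Kluk and Nederlof [5] used their result to obtain lower bounds for dynamic programming, and we use Lemma 4 in the same spirit. Zhang [13] has recently settled the nondeterministic communication complexity of graph connectivity. Since we need the leading constant in the exponent, we prove the lemma in Section 6. It serves as a tool here, and we claim no priority for it.

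**Theorem 3.** *Every digraph has an expansion for $\mathbb R^{n-1}$ of size at most $2^{O(n)}n^{n/2}$. There are digraphs all of whose expansions for $\mathbb R^{n-1}$ have size at least $n^{n/2}/(\ln n)^{O(n)}$.*

*Proof.* A *linear forest* is an edge set $F$ that forms node-disjoint paths. Its *type* labels each node as untouched, first, inner or last. Its *signature* consists of the type and the bijection that sends the first node of each path to its last node. There are at most $4^n\lfloor n/2\rfloor!$ signatures. The signature of $F$ and an edge $e\notin F$ determine whether $F+e$ is a linear forest, and if so, its signature.

Layer $i$ of $G'$ consists of the triples $(i,j,\sigma)$, where $\sigma$ is a signature. The source has $i=j=0$ and the signature of the empty forest. An edge of $G'$ adds some $e_{j'}$ with $j'>j$, at cost $c(e_{j'})$, and updates the signature. A node is final if its signature describes a single path from $s$ to $t$. The cost vectors of $G'$ are exactly the sorted cost vectors of $G$, which proves the upper bound.

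For the lower bound let $N=\lfloor(n-1)/2\rfloor$. Join $X=\{x_1,\dots,x_N\}$ and $Y=\{y_1,\dots,y_N\}$ by all edges in both directions, with costs given by
$$c(y_j,x_i)^2=N(j-1)+i,\qquad c(x_i,y_j)^2=N^2+N(i-1)+j.$$
Split $x_1$ into $s$, which receives its outgoing edges, and $t$, which receives its incoming edges. Add an isolated node if $n$ is even. All costs are distinct, and the edges from $X$ to $Y$ are the more expensive ones.

The sum of the squared costs of $\alpha\cup\beta$ is the same for all pairs of bijections, and every $(s,t)$-path is contained in such a union. For $\varphi(x)=-x^2$, the tight paths therefore correspond to the $N!\,(N-1)!$ compatible pairs. The first $N$ components of a tight vector encode $\alpha$, and the others encode $\beta$.

In an expansion, assign to each compatible pair the node in layer $N$ of a path carrying its vector. If $(\alpha,\beta)$ and $(\alpha',\beta')$ receive the same node, then $\alpha$ and $\beta'$ are compatible by Lemma 1b). By Lemma 4, the number of nodes in layer $N$ is at least
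$$\frac{N!\,(N-1)!}{(N\ln^{23}N)^N}=\frac{n^{n/2}}{(\ln n)^{O(n)}}.\qquad\square$$

Once $\lambda$ is known, most of this expansion can be discarded. We apply the rank-based pruning of Bodlaender et al. [1], taking the edges in the order of their costs.

**Theorem 4.** *For every $\lambda\in\mathbb R^{n-1}$, Univ-SPP is solvable deterministically in time $2^{O(n)}$.*

*Proof.* We grow linear forests one edge at a time, in order of increasing edge index. The *value* of a forest $F$ with $i$ edges is the weighted sum of its sorted costs with weights $\lambda_1,\dots,\lambda_i$. After step $i$, we group the forests by their type and by the largest index $j$ of their edges.

A *completion* of $F$ is a set $F'\subseteq\{e_{j+1},\dots,e_m\}$ with $F\cup F'\in\mathscr P_{st}$. The universal cost of $F\cup F'$ is the value of $F$ plus a term that depends only on $i$ and $F'$.

Fix a group. Let $S$ range over the sets of first nodes and $T$ over the sets of last nodes; there are at most $2^n$ pairs $(S,T)$. Put $\chi_F(S,T)=1$ if the paths of $F$ starting in $S$ end exactly in $T$, and $\chi_F(S,T)=0$ otherwise. Scan the group by non-decreasing value, and keep $F$ only if $\chi_F$ is linearly independent over $GF(2)$ of the vectors kept before. At most $2^n$ forests remain in each of at most $m4^n$ groups. Only these are extended in the next step, so the total time is $2^{O(n)}$.

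It remains to show that pruning is safe. Let $F'$ be a completion of a discarded forest $F$. Put $\omega(S,T)=1$ if a maximal path of $F'$ starts at every node of $T$ and these paths end exactly in $S$, and $\omega(S,T)=0$ otherwise.

For any $\tilde F$ in the group, $\tilde F\cup F'$ has the same in- and out-degrees as $F\cup F'$. It thus consists of an $(s,t)$-path and some number $\kappa$ of disjoint cycles, each of which meets both $\tilde F$ and $F'$. The pairs with $\chi_{\tilde F}(S,T)=\omega(S,T)=1$ correspond to the $2^\kappa$ sets of these cycles. Hence $\langle\chi_{\tilde F},\omega\rangle=1$ over $GF(2)$ if and only if $F'$ completes $\tilde F$.

Now $\chi_F$ is a sum of vectors of kept forests whose values are at most that of $F$. One of them has inner product 1 with $\omega$, so that forest is completed by $F'$. By induction on the steps, the best $(s,t)$-path among the kept forests is optimal. $\square$

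The sequential version of Univ-SPP in [12] is solved within the same bound, by one run for each path length $l$ that accepts only paths with $l$ edges.

## 6 Compatible Sets of Bijections

We now prove Lemma 4. Obtaining approximate independence by conditioning on a random sample is a known entropy technique, see Kozma and Samotij [6]. The treatment of a non-reversible chain in Step 3 follows Mihail [7]. Besides basic facts on the entropy $H$ and the mutual information $I$, taken with natural logarithms, we use two results.

*Cheeger's inequality* [10]. Let $R$ be a symmetric stochastic matrix on a set $X$ with $R(S,X\setminus S)\ge\gamma|S|$ whenever $|S|\le|X|/2$. Then its second eigenvalue is at most $1-\gamma^2/2$. Here and below, sets as arguments of a matrix denote sums of entries.

*Janson's inequality* [4]. Let $W$ be a random subset of a finite set, with elements included independently. Let $U=\sum_Cw_C\mathbf 1[S_C\subseteq W]$ for non-empty sets $S_C$ and weights $w_C\ge0$. Then $\Pr[U=0]\le\exp(-(\mathbb EU)^2/(2\Delta))$, where
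$$\Delta=\sum_{(C,C'):\,S_C\cap S_{C'}\ne\emptyset}w_Cw_{C'}\Pr[S_C\cup S_{C'}\subseteq W].$$
The weighted form follows from the unweighted one by repeating sets, scaling and taking limits.

*Proof of Lemma 4.* Put $\eta=\ln N$ and $d=\eta^{22}$. An *admissible pair of order $r$* consists of independent random bijections $\alpha:X\to Y$ and $\beta:Y\to X$, with $|X|=|Y|=r$, that are compatible with probability one. Define
$$\Phi(\alpha)=H(\alpha)-\frac1\eta\sum_xH(\alpha(x)),$$
and define $\Phi(\beta)$ likewise. Let $\Psi(r)$ be the maximum of $\Phi(\alpha)+\Phi(\beta)$ over admissible pairs of order $r$; it exists by compactness. We claim that
$$\Psi(r)\le r\ln(8dr)\qquad(1\le r\le N).\tag{4}$$
For the uniform distributions on $A$ and $B$, this gives $\ln(|A||B|)\le N\ln(8dN)+2N$, which implies the lemma.

Suppose that $r$ is the smallest order violating (4). Then $r\ge2$. Let $(\alpha,\beta)$ attain $\Psi(r)$. The matrices $a(x,y)=\Pr[\alpha(x)=y]$, $b(y,x)=\Pr[\beta(y)=x]$ and $M=ab$ are doubly stochastic.

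If $(\alpha,J)$ is independent of $\beta$, then conditioning on the random variable $J$ preserves admissibility. The average of $\Phi$ over the conditional distributions of $\alpha$ is
$$\Phi(\alpha)-I(\alpha;J)+\frac1\eta\sum_xI(\alpha(x);J).\tag{5}$$

*Step 1: All entries of $a$ and $b$ are less than $1/d$. In particular, $r>d$.*

Let $p=a(x,y)>0$, and let $J$ indicate the event $\alpha(x)=y$. Then $I(\alpha;J)\le p(1+\ln(1/p))$. On this event, delete $x$ and $y$ and redirect $\beta^{-1}(x)$ to $\beta(y)$. This gives an admissible pair of order $r-1$, with second member $\beta'$ say.

Since $\beta'$ and $\beta^{-1}(x)$ determine $\beta$, we have $H(\beta)\le H(\beta')+\ln r$. Moreover, $H(\beta'(y'))\le H(\beta(y'))+b(y',x)\ln r$ for all $y'\ne y$. Hence $\Phi(\beta)\le\Phi(\beta')+\ln r+1$, and (5) yields
$$\Psi(r)-p(1+\ln(1/p))\le p\bigl(\Psi(r-1)+\ln r+1\bigr)+(1-p)\Psi(r).$$
Thus $\Psi(r)-\Psi(r-1)\le2+\ln(r/p)$. By the choice of $r$, the left side exceeds $\ln(8dr)$, so $p<1/d$. The argument for $b$ is symmetric.

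*Step 2: $M(S,X\setminus S)\ge|S|/(72\eta)$ whenever $1\le|S|\le r/2$.*

Let $T\subseteq Y$ with $|T|=|S|=u$, and put $\kappa=a(S,Y\setminus T)+b(T,X\setminus S)$. Note that $b(T,X\setminus S)=b(Y\setminus T,S)$. Subscripts on $\alpha$ and $\beta$ denote restrictions.

Condition on $\alpha_S$ and delete $S$ and $\alpha(S)$. For $y\notin\alpha(S)$, let $\beta'(y)$ be the first node of $X\setminus S$ after $y$ on the cycle. It depends only on $\beta$ and $\alpha_S$. Given $\alpha_S$, the pair $(\alpha_{X\setminus S},\beta')$ is therefore admissible of order $r-u$.

Extend $\beta'$ and $\beta^\circ:=\beta_{Y\setminus T}$ to all of $Y$ by a common dummy value. They can differ at $y$ only if $y\in T\triangle\alpha(S)$, or if $y\notin T$ and $\beta(y)\in S$. So the probabilities $p_y$ of a difference add up to at most $2\kappa$.

Let $h$ be the binary entropy function. By Fano's inequality and the bound $h(p)\le2\eta p+N^{-2}$, both $\sum_yH(\beta'(y)\mid\beta^\circ(y))$ and $\sum_yH(\beta^\circ(y)\mid\beta'(y))$ are at most
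$$\sum_y\bigl(h(p_y)+p_y\ln r\bigr)\le\varepsilon:=6\eta\kappa+1/N.$$
As $\beta^\circ$ is independent of $\alpha_S$, it follows that
$$H(\beta'\mid\alpha_S)\ge H(\beta^\circ)-\varepsilon,\qquad\sum_yH(\beta'(y)\mid\alpha_S)\le\sum_{y\notin T}H(\beta(y))+\varepsilon.$$
Averaging over $\alpha_S$, we obtain
$$\Psi(r-u)\ge H(\alpha_{X\setminus S}\mid\alpha_S)+H(\beta_{Y\setminus T})-\frac1\eta\Bigl(\sum_{x\notin S}H(\alpha(x))+\sum_{y\notin T}H(\beta(y))\Bigr)-2\varepsilon.$$
If we condition on $\beta_{Y\setminus T}$ instead, the symmetric argument gives
$$\Psi(u)\ge H(\alpha_S)+H(\beta_T\mid\beta_{Y\setminus T})-\frac1\eta\Bigl(\sum_{x\in S}H(\alpha(x))+\sum_{y\in T}H(\beta(y))\Bigr)-2\varepsilon.$$
Adding these and using the chain rule yields $\Psi(r)\le\Psi(u)+\Psi(r-u)+4\varepsilon$. By the choice of $r$, we have $4\varepsilon>rh(u/r)\ge2u\ln2$, and hence $\kappa\ge u/(24\eta)$.

This holds for every $T$ of size $u$. Average it over a random $T$ distributed as $\alpha(S)$. With $\xi_y=a(S,y)$ and $\zeta_y=b(y,S)$, the mean of $\kappa$ is $\sum_y\xi_y(1-\xi_y)+\sum_y\xi_y(1-\zeta_y)$. We have
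$$\xi_y(1-\xi_y)\le\xi_y(1-\zeta_y)+\zeta_y(1-\xi_y),$$
and each term on the right sums over $y$ to $M(S,X\setminus S)$. So the mean of $\kappa$ is at most $3M(S,X\setminus S)$, as required.

*Step 3: There is a well-spread distribution on short closed walks.*

Put $\gamma=1/(72\eta)$ and $Q=(\mathrm{Id}+M)/2$. The matrix $(M+M^T)/2$ has the same cut values as $M$. For $v\perp\mathbf 1$, Cheeger's inequality therefore gives
$$\|Qv\|^2\le\tfrac12\bigl(\|v\|^2+\langle v,Mv\rangle\bigr)\le(1-\gamma^2/4)\|v\|^2.$$
Thus all entries of $Q^j$ lie in $[\frac1{2r},\frac3{2r}]$ for $j\ge\ell:=\lceil8\gamma^{-2}\ln(2N)\rceil$.

One of $M^0,\dots,M^\ell$ has coefficient at least $1/(\ell+1)$ in $Q^\ell$. Multiplication by a doubly stochastic matrix does not increase the largest entry. Hence, with $K=2(\ell+1)$, all entries of $M^j$ are at most $K/r$ for $j\ge\ell$.

Let $L_0=(\ell+1)\lceil\log_2N\rceil$. The trace of $Q^{4L_0}$ is at least $1/2$. It is a binomial average of the numbers $\operatorname{tr}M^j\le N$, in which the exponents $j<L_0$ have total weight at most $\exp(-L_0/2)\le1/(4N)$. So $\operatorname{tr}M^L\ge1/4$ for some $L\in[L_0,4L_0]$. Note that $K=O(\eta^3)$ and $L=O(\eta^4)$.

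Give the closed walk $C=(x_1,y_1,\dots,x_L,y_L,x_{L+1}=x_1)$ the probability
$$\pi(C)=\frac1{\operatorname{tr}M^L}\prod_{i=1}^La(x_i,y_i)\,b(y_i,x_{i+1}).$$
For a non-empty set $D\subseteq\{1,\dots,L\}$ and edges $z_D=(z_i)_{i\in D}$, let $\pi(z_D)$ be the probability that $(x_i,y_i)=z_i$ for all $i\in D$. Then
$$\pi(z_D)\le\frac{4K}r\Bigl(\frac2d\Bigr)^{|D|-1}\prod_{i\in D}a(z_i).\tag{6}$$
Indeed, cyclically consecutive elements of $D$ at distance $g$ contribute an entry of $bM^{g-1}$, which is at most $1/d$. If $|D|\le\log_2N$, some distance is at least $\ell+1$, and the corresponding entry is at most $K/r$. Otherwise $2^{|D|}>r$, so $d^{-|D|}\le(2/d)^{|D|}/r$. In both cases (6) follows.

*Step 4: Some short closed walk lies in a compatible pair.*

Call a set of edges from $X$ to $Y$ *feasible* if it is contained in $\alpha$ with positive probability. We first show that $q$ independent edges with distribution $a/r$ are feasible with probability at least
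$$\exp\bigl(-\eta^2q(q-1)/(2r)\bigr).\tag{7}$$
Choose $q$ nodes of $X$ independently and uniformly, and take their edges in $\alpha$. If $J$ denotes the first $i$ of these edges, then $I(\alpha;J)\le i\eta$. By maximality, (5) cannot exceed $\Phi(\alpha)$, so $\sum_xI(\alpha(x);J)\le i\eta^2$.

By the chain rule, the relative entropy of this sample with respect to $q$ independent edges is at most $\sum_{i<q}i\eta^2/r$. The sample is always feasible. So this relative entropy is at least the negative logarithm of the probability that the independent edges are feasible, which proves (7).

Now put $\tau=4L/d\le1$. Draw a Poisson number, with mean $\tau Lr$, of independent edges with distribution $a/r$, and give each a uniform label in $\{1,\dots,L\}$. The resulting set $W$ contains the labelled edges $(i,z)$ independently, with probabilities $p(z)=1-\exp(-\tau a(z))\ge\tau a(z)/2$. By (7) and Jensen's inequality,
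$$\Pr[\text{the edges of }W\text{ are feasible}]\ge\exp(-\eta^2\tau^2L^2r/2).\tag{8}$$

Call a walk $C$ with $\pi(C)>0$ *bad* if its edges $z_i=(x_i,y_i)$ do not form a feasible set. Suppose that the bad walks have total probability at least $1/2$. Apply Janson's inequality to them, with $S_C=\{(i,z_i):1\le i\le L\}$ and $w_C=\pi(C)/\prod_ip(z_i)$. Then $\mathbb EU\ge1/2$. Grouping pairs of walks by the set $D$ of positions where these edges agree, we get from (6)
$$\Delta\le\sum_{D\ne\emptyset}\sum_{z_D}\frac{\pi(z_D)^2}{\prod_{i\in D}p(z_i)}\le\frac{8K}{\tau r}\sum_{D\ne\emptyset}L^{1-|D|}\le\frac{16KL}{\tau r}.$$
Thus $\Pr[U=0]\le\exp(-\tau r/(128KL))$. If the edges of $W$ are feasible, then $U=0$. Comparison with (8) gives $d\le256\eta^2KL^4=O(\eta^{21})$, which is false for large $N$.

Hence the bad walks have probability less than $1/2$. By symmetry, so do the walks whose edges $(y_i,x_{i+1})$ lie in no possible outcome of $\beta$. Some closed walk of length $2L$ is therefore contained in the union of two compatible bijections. This union is a single cycle of length $2r>2d>2L$, a contradiction. This proves (4). $\square$

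## 7 Conclusions

The reduction of Univ-SPP to a sum-SPP in a layered graph extends to arbitrary non-negative costs, at a price that depends on the signs of the weights and on the presence of cycles. In acyclic digraphs with non-negative weights, the worst-case size grows at the exact rate $\rho=1.7548\ldots$, although $2^{n-2}$ different paths may be needed as optimal solutions. If both cycles and negative weights are allowed, the worst-case size is $n^{n/2+o(n)}$. Our lower bounds concern expansions and not running times, and Theorem 4 shows that the two can be far apart.

Two growth rates are left undetermined: that for general digraphs with non-negative weights, and that for acyclic digraphs with arbitrary weights. Both are at least $\rho$ by Theorem 2. Both are at most 2, by Theorem 1 in the first case and by listing all paths in the second.
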